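\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Safety in Numbers: Optimal Regret under Many Slowly Changing
Constraints with One Lagrangian Oracle Call per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization with $m$ slowly changing constraints that
must hold in every round. The learner may minimize one Lagrangian per round.
For total variation $V$ and $\mu$-strongly convex losses, with $\mu=0$ allowed,
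we show that the minimax dynamic regret is
$\min\{mV,\ \sqrt{VT},\ \mu^{-1/4}V^{3/4}T^{1/4}\}$ up to logarithmic factors.
The upper bound rests on a result about Lagrangian relaxation itself. For
arbitrary convex constraints that are Lipschitz in the Euclidean norm, a
feasible $\varepsilon$-optimal point can be found with
$\tilde O(\varepsilon^{-1})$ Lagrangian minimizations, and with
$\tilde O(\varepsilon^{-1/3})$ if the loss is strongly convex. Multiplicative
weights and accelerated dual ascent give $\varepsilon^{-2}$ and
$\varepsilon^{-1/2}$, respectively. Our bounds are independent of the dimension,
polylogarithmic in $m$, and optimal up to logarithms. They use neither smoothness
nor gradients.
\end{abstract}

\section{INTRODUCTION}

A learner that operates a physical system cannot make up for an unsafe round by
being careful in another. \citet{HUL} showed that in Online Convex Optimization
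(OCO) unsafe rounds can be avoided altogether if the constraint moves slowly.
After its initialization, their main algorithm solves no constrained problem. It
adjusts a Lagrange multiplier and asks a \emph{weak oracle} to minimize the
Lagrangian. If $V$ is the total variation of the losses and the constraint, its
dynamic regret is $O(V^{1/2}T^{1/2})$ for strongly convex losses and
$O(V^{1/7}T^{6/7})$ for convex losses. Lower bounds were left open.

That analysis treats one constraint, so the multiplier is a scalar and raising
it always helps safety. With many constraints, raising one multiplier can push
the answer across another constraint. Merging the constraints into their maximum
defeats the purpose of the oracle: for large $\lambda$, minimizing
$f+\lambda\max_i g_i$ is the constrained problem itself. Only linear combinations
of the constraints preserve the structure, such as separability, that makes the
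oracle cheap. This leads to our question:
\begin{center}
\emph{What is the least regret at which a weak oracle can keep\\
many drifting constraints satisfied in every round?}
\end{center}

We answer it up to logarithmic factors. With one call per round, the minimax
regret is
\begin{equation}\label{eq:main}
\tilde\Theta\Big(\min\big\{mV,\ V^{1/2}T^{1/2},\ \mu^{-1/4}V^{3/4}T^{1/4}\big\}\Big)
\end{equation}
(Theorems~\ref{thm:regret} and~\ref{thm:lower}). The table compares this with
what was available. Its middle row is obtained by placing classical dual methods
in the block scheme of Section~\ref{sec:warm}.
\begin{center}
\begin{tabular}{lccc}
\hline
 & strongly convex & convex & convex, regularized oracle\\
\hline
\citet{HUL}, $m=1$ & $V^{1/2}T^{1/2}$ & -- & $V^{1/7}T^{6/7}$\\
classical dual methods, any $m$ & $V^{2/3}T^{1/3}$ & $V^{1/3}T^{2/3}$ & $V^{1/2}T^{1/2}$\\
this paper, any $m$ & $V^{3/4}T^{1/4}$ & $V^{1/2}T^{1/2}$ & $V^{3/5}T^{2/5}$\\
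\hline
\end{tabular}
\end{center}
The improvement comes from our main technical result,
Theorem~\ref{thm:static}, which concerns a single convex program. The number of
Lagrangian minimizations needed to find a feasible $\varepsilon$-optimal point is
$\tilde\Theta(\min\{m,\varepsilon^{-1},(\mu\varepsilon)^{-1/3}\})$.

The obstacle is that the dual problem shows no Euclidean structure. Every matrix
$A$ with entries in $[0,1]$ is the table of values of the convex $1$-Lipschitz
functions $g_i(x)=\max_jA_{ij}x_j$ at the basis vectors. We therefore fit a
linear model to each constraint along the way, and we choose the multipliers by a
maximum-entropy rule with a Gaussian perturbation built from these models. The
models may fit badly. However, a convex function that is far from every linear
model has a large gap in Jensen's inequality, so the \emph{average} of the
oracle's answers satisfies that constraint with room to spare. We show that this
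room pays for the whole cost of the bad fit.

\paragraph{Related Work.}
Most work on changing constraints permits some violation \citep{Kolev,Liu}.
Feasibility in every round is obtained by \citet{HA} for a fixed constraint and
by \citet{HUL} for a drifting one. In safe pricing \citep{TA,THA} every
Lagrangian minimizer must itself be feasible. Here only the played points must
be.

With at most logarithmic dependence on $m$, multiplicative weights solves a
convex program with $\tilde O(\varepsilon^{-2})$ Lagrangian minimizations
\citep{PST,AHK}. This is optimal if only the range of the constraints is bounded
\citep{KY}. Under strong convexity, accelerated dual methods need
$\tilde O(\varepsilon^{-1/2})$ calls \citep{Nesterov,NN}, which is nearly optimal
for general smooth functions in the $\ell_1$ geometry \citep{GN}. We show that
Euclidean Lipschitz continuity of the constraints removes both barriers.

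For \emph{known linear} constraints, the dual is a Euclidean-Lipschitz or
Euclidean-smooth problem over a linear image of an $\ell_1$ ball. Its complexity
is an instance of an open problem of \citet{Guzman}. As we recall, preprints of
\citet{MR} settle that problem, with errors $1/k$ and $1/k^3$ after $k$ calls, by
using centers of small movement in level methods. We claim no priority for that
principle or for the exponents in that special case. Our contribution is the case
of unknown, nonlinear, nonsmooth constraints, and the online
characterization~\eqref{eq:main}.

Several ingredients are borrowed. The outer loop is an accelerated level method
\citep{LNN,Lan}. Bounding the movement of a center by the drop of an averaged
potential is the Steiner point argument of \citet{BKLLS} and \citet{Sellke};
see \citet{SC} for convex body chasing in constrained OCO. Maximum entropy under
all past cuts is totally corrective boosting \citep{WLR}. Copies of an expert at
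several scales follow \citet{KvE}. Alternating between progress and improving a
model is in the spirit of \citet{KOS}.

\section{PROBLEM STATEMENT}

In round $t\in[T]$ the learner plays $x_t\in\X\subset\R^D$. The loss is
$f_t:\X\to\R$ and the constraints are $g_t=(g_{t,1},\dots,g_{t,m}):\X\to\R^m$.
The learner is \emph{safe} if $g_t(x_t)\le0$ for all $t$, almost surely if it is
randomized. Its dynamic regret is
\[
\Reg_f(T)=\sum_{t=1}^T f_t(x_t)-f_t(x_t^*),\qquad
x_t^*\in\arg\min\{f_t(x):x\in\X,\ g_t(x)\le0\}.
\]
After round $t$ the learner makes one \emph{oracle call}. It names $s\le t$ and
$\lambda\in\R^m_+$, and receives
\[
x\in\arg\min_{x'\in\X}\ f_s(x')+\la\lambda,g_s(x')\ra
\quad\text{together with } f_s(x)\text{ and }g_s(x).
\]
It has no other access to the functions. This is the weak oracle of \citet{HUL}
with a vector multiplier.

\paragraph{Notation and Definitions.}
The norm $\|\cdot\|$ is Euclidean, and vector inequalities are coordinatewise.
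$H$ is the Shannon entropy and $\mathbf e_j$ is a basis vector. A function is
$\mu$-strongly convex if it stays convex after subtracting $\frac\mu2\|x\|^2$.
We read $1/0$ as $\infty$. Constants in $O(\cdot)$ depend only on $R,L_f,L_g,G$
below, and $\tilde O(\cdot)$ also hides logarithms.

\paragraph{Assumptions.} The learner knows the following parameters.
\begin{assumption}
$\X$ is convex and compact, with diameter at most $R$.
\end{assumption}
\begin{assumption}
Each $f_t$ is $L_f$-Lipschitz and $\mu$-strongly convex, with $\mu\in[0,1]$. Each
$g_{t,i}$ is convex and $L_g$-Lipschitz.
\end{assumption}
\begin{assumption}
$\max_{i,x}|g_{t,i}(x)-g_{t-1,i}(x)|\le\delta$ for $t\ge2$, and
$\sum_{t\ge2}\max_x|f_t(x)-f_{t-1}(x)|\le V_{f,T}$. Moreover
$V_{f,T}+\delta T\le V$, where $1\le V\le T$.
\end{assumption}
\begin{assumption}
For each $t$ some $x_t^0\in\X$ has $g_t(x^0_t)\le-G$, where $G>0$. Only $x_1^0$
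is known.
\end{assumption}
Compared with \citet{HUL}, we drop smoothness. We ask for a strictly safe start
in place of their initial call to a constrained solver.

\paragraph{Preliminaries.}
Put $F=L_fR$, which bounds the range of each loss, and $\Lambda=4F/G$. Let
$(f,g)$ be the data of one round, with optimal value $f^*$. We call $x\in\X$ a
\emph{$\rho$-solution} if $g(x)\le-\rho$ and $f(x)\le f^*+\Lambda\rho$. The next
two lemmas are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:penalty}
Let $0<\rho\le G/4$, $\phi_0=f$, and $\phi_i=f+\Lambda(g_i+2\rho)$ for $i\in[m]$.
Any point that minimizes $\max_{0\le i\le m}\phi_i$ to within $\Lambda\rho/2$ is
a $\rho$-solution.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a standard Gaussian vector, let $Z$ be a $2$-Lipschitz function of
$\xi$, and let $\|h\|\le1$. Then
$|\E[\la h,\xi\ra Z]|\le(\tau+1)\E|Z|+4e^{-\tau^2/8}$ for all $\tau\ge0$.
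\end{lemma}

We also use three standard facts about distributions on a finite set. If $\pi$
maximizes $\Psi=\la\cdot,b\ra+H$ over a closed convex set $K$, then
\citep{Csiszar}
\begin{equation}\label{eq:pyth}
\Psi(\pi')\le\Psi(\pi)-\KL(\pi'\|\pi)\qquad\text{for all }\pi'\in K.
\end{equation}
For all distributions $\pi,\pi'$ and every vector $\zeta$,
\begin{equation}\label{eq:kl}
\sum_e\big(\sqrt{\pi_e}-\sqrt{\pi'_e}\big)^2\le\KL(\pi'\|\pi),\qquad
\la\pi',\zeta\ra-\KL(\pi'\|\pi)\le\ln\sum_e\pi_e\exp(\zeta_e).
\end{equation}

\section{OUR APPROACH}

\subsection{Warm Up}\label{sec:warm}

Slow drift lets the learner spread the solution of one program over many rounds.

\begin{algo}[Safe block scheme]\label{alg:block}
Split time into blocks of $n$ rounds, and play $x_1^0$ in the first block. Use
the $n$ calls of each block to compute a $\rho$-solution for the first round of
that block. Play this point throughout the next block.
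\end{algo}

\begin{theorem}\label{thm:block}
Suppose that $n$ calls suffice to compute a $\rho$-solution, and that
$2n\delta\le\rho\le G$. Then Algorithm~\ref{alg:block} is safe and
$\Reg_f(T)\le nF+\frac54\Lambda\rho T+4nV_{f,T}$.
\end{theorem}

\begin{proof}
In the first block $g_t(x_1^0)\le-G+n\delta\le0$, and the regret is at most $nF$.
Later, $x_t$ is a $\rho$-solution for a round $s$ with $0<t-s<2n$. Hence
$g_t(x_t)\le-\rho+2n\delta\le0$.

Similarly $g_s(x_t^*)\le\rho$, so mixing $x_t^*$ with $x_s^0$ at weight
$\rho/(\rho+G)$ gives a point that is feasible in round $s$. Thus
$f_s(x_s^*)\le f_s(x_t^*)+\Lambda\rho/4$, and
\[
f_t(x_t)-f_t(x_t^*)\le\tfrac54\Lambda\rho+2\max_x|f_t(x)-f_s(x)|.
\]
Each one-step change of the loss enters the last term for at most $2n$ values
of $t$.
\end{proof}

With $\rho=2nV/T$ the regret is $O(nV)$. It remains to make $n$ small.

\subsection{A Faster Dual Method}

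\paragraph{The Level Problem.}
By Lemma~\ref{lem:penalty} it suffices to minimize a maximum of convex functions.
We first treat one step of a search for its optimal value. Let
$\phi=(\phi_1,\dots,\phi_M)$ consist of $1$-Lipschitz, $\bar\mu$-strongly convex
functions on $\X$, with $\bar\mu\ge0$ and $|\phi_i|\le3R$. A \emph{query}
$y\in\R^M_+\setminus\{0\}$ returns a minimizer $x$ of $\la y,\phi(\cdot)\ra$ and
the vector $z=\phi(x)$. It therefore also reveals the dual value
\[
d(y)=\min_{x\in\X}\la y,\phi(x)\ra .
\]
We are given $\Delta\in(0,R]$ and a probability vector $y_0$ with
$d(y_0)\ge-\Delta$. The \emph{level problem} is to find either a probability
vector $y$ with $d(y)>0$, or a point $\hat x\in\X$ with $\phi(\hat x)\le\Delta/2$.

For an integer $J$, set
\begin{gather*}
C=20J^2,\qquad \eta=\frac{\Delta}{336J^2C},\qquad
k=\Big\lceil\min\Big\{\frac{CR}{\eta},\
\Big(\frac{4C^2\Delta}{\bar\mu\eta^2}\Big)^{1/3}\Big\}\Big\rceil,\\
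\bar w=\frac1{k\eta},\qquad \kappa=\frac{k\eta}{32\Delta},\qquad
\mathcal E=[M]\times\big(\{0\}\cup\{2^{-j}:0\le j\le\lceil\log_2k\rceil\}\big).
\end{gather*}
We choose $J$ so that
\begin{equation}\label{eq:J}
J\ge\max\big\{\ln|\mathcal E|,\ \ 8+\sqrt{8\ln(4k)},\ \ 2+\log_2(6R/\eta)\big\}.
\end{equation}
Both $k$ and $R/\eta$ are $O(J^6R/\Delta)$, so some $J=O(\log(2MR/\Delta))$
satisfies~\eqref{eq:J}. An element $e=(i,\beta)\in\mathcal E$ stands for the
scaled \emph{copy} $\beta\phi_i$.

\paragraph{Linear Models.}
The method keeps a list of \emph{cuts} $(z_j,w_j)\in\R^M\times\R_+$. It also
keeps a list of $\ell\le k$ \emph{examples} $(p_j,u_j)\in\R^D\times\R^M$, with
$\|p_j\|\le1$ and $\|u_j\|_\infty\le1$. Both lists start empty.

Let $\tilde p_j=(p_j,\mathbf e_j)\in\R^D\times\R^k$. These vectors are linearly
independent. Let $o_1,\dots,o_\ell$ be their Gram--Schmidt basis. The
\emph{model} $a_i\in\R^\ell$ is the coordinate vector, in this basis, of the
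shortest $\tilde a$ with $\la\tilde a,\tilde p_j\ra=u_{j,i}$ for all $j\le\ell$.
Any $v\in\R^D$, extended by its residuals, satisfies the same equations. Hence
\begin{equation}\label{eq:ridge}
\|a_i\|^2\le\|v\|^2+\sum_{j\le\ell}\big(u_{j,i}-\la v,p_j\ra\big)^2
\qquad\text{for all }v\in\R^D.
\end{equation}
In particular $\|a_i\|^2\le k$.

When an example $(p,u)$ is added, write
$(p,\mathbf e_{\ell+1})=\sum_{j\le\ell}h_jo_j+h_0o_{\ell+1}$ and
$h=(h_1,\dots,h_\ell)$. Then $\|h\|\le\|p\|\le1$ and $0<h_0^2\le2$. The model
$a_i$ keeps its coordinates and gains the new coordinate
\begin{equation}\label{eq:newcoord}
(u_i-\la a_i,h\ra)/h_0 .
\end{equation}
For $e=(i,\beta)$ put $a_e=\beta a_i$, and call $e$ \emph{alive} if
$\|a_e\|\le1$. The set of alive copies can only shrink.

\paragraph{The Center and the Potential.}
For a distribution $\pi$ on $\mathcal E$ let
$y(\pi)=\sum_{e=(i,\beta)}\pi_e\beta\,\mathbf e_i$, so that $\|y(\pi)\|_1\le1$.
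Let $K$ be the set of distributions on alive copies that satisfy
$\la y(\pi),z_j\ra\ge0$ for every cut. For a standard Gaussian $\xi\in\R^\ell$,
define
\[
\Psi(\pi,\xi)=\sum_jw_j\la y(\pi),z_j\ra
+\sum_e\pi_e\big(\la a_e,\xi\ra-\|a_e\|^2\big)+H(\pi),\qquad
\Phi(\xi)=\max_{\pi\in K}\Psi(\pi,\xi).
\]
A point mass on a copy of scale $0$ lies in $K$, so $\Phi\ge0$. The maximizer
$\pi(\xi)$ is unique. Therefore $\nabla\Phi(\xi)=\sum_e\pi_e(\xi)a_e$, and $\Phi$
is $1$-Lipschitz. The \emph{center} and the \emph{potential} are
\[
c=\E\,y(\pi(\xi)),\qquad W=\E\,\Phi(\xi)\ge0 .
\]
Initially $W=\ln|\mathcal E|\le J$. An \emph{estimate} of $c$ is any
$\tilde c\ge0$ with $\|\tilde c-c\|_1\le\eta/(72R)$, for example $c$ itself.

Suppose a cut $(z,w)$ is added. Let $c'$ be the center after the cut, and call
$s=\la c',z\ra\in[0,3R]$ the \emph{slack} of the cut. The weight
$w\in(0,\bar w]$ is \emph{admissible} if
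\[
ws\le 1/k,\qquad\text{and either }\ w=\bar w\ \text{ or }\ ws\ge1/(2k).
\]
An admissible weight exists because $ws$ is continuous in $w$ and vanishes at
$w=0$. Every admissible weight lies in $[1/(6kR),\,1/(k\eta)]$.

\begin{algo}[Level method with learned models]\label{alg:level}
Set $S=\kappa y_0$ and query $S$. If any query $y$ ever has $d(y)>0$, stop and
return $y/\|y\|_1$. Perform $k$ iterations of the following two steps.
\begin{enumerate}
\item Query $S+\tilde c$, where $\tilde c$ estimates the current center. Add the
returned vector as a cut with an admissible weight. Repeat until this iteration
has made at least two cuts and the last weight is at least half the previous one.
\item Let $(x,z,w)$ and then $(x',z',w')$ be the last two answers with their
weights. Let $S+\tilde c'$ be the last query. Apply the first case that holds.
\begin{itemize}
\item \emph{Full iteration:} $w=\bar w$. Do nothing.
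\item \emph{Ascent iteration:} $d(S+\tilde c')\ge d(S)+\eta/8$. Replace $S$ by
$S+\tilde c'$.
\item \emph{Learning iteration:} otherwise. Add the example
$(\omega(x'-x),\,\omega(z'-z))$, where $\omega=\min\{Cw,\,1/\|x'-x\|\}$.
\end{itemize}
\end{enumerate}
Finally, let $x_j$ be the answer that produced cut $j$. Find $q_j\ge w_j$ such
that
\begin{equation}\label{eq:lp}
\beta\sum_jq_jz_{j,i}\le3J\qquad\text{for every alive copy }(i,\beta),
\end{equation}
and return $\hat x=\sum_jq_jx_j/\sum_jq_j$.
\end{algo}

The examples obey the required norm bounds because each $\phi_i$ is
$1$-Lipschitz. Step 1 continues past its second cut only while the weights halve.
By~\eqref{eq:J} it therefore makes at most $J$ cuts, and the algorithm makes at
most $1+kJ$ queries.

We count oracle calls only. The remaining work consists of Gram--Schmidt steps,
one linear program, and Gaussian averages of maximum-entropy programs in
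$|\mathcal E|$ variables. The tolerances above leave room to estimate these
averages by sampling.

\paragraph{The Main Principle.}
A cut can move the center in the direction of an example only if the potential
drops. The drop occurs either at a cut or when the example is learned.

\begin{lemma}\label{lem:move}
To every admissible cut and every added example one can assign a \emph{drop}
$\theta\ge0$ with the following properties.
\begin{enumerate}
\item[(A)] A cut changes $W$ by at most $1/k-\theta$. An example changes $W$ by
$-\theta$.
\item[(B)] Suppose two cuts and then an example $(p,u)$ are added in succession,
with drops $\theta,\theta',\theta''$. Let $c$ and $c'$ be the centers just before
and just after the first of these cuts. Then
\[
|\la c-c',u\ra|\le J(\theta+\theta'+\theta''+1/k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Cuts.} Let $\Psi,\Phi,\pi$ refer to the state before a cut $(z,w)$, and
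$\Phi',\pi'$ to the state after it. We suppress $\xi$. Then $\Phi-\Phi'=X-Y$,
where
\[
X=\Phi-\Psi(\pi')\ge\KL(\pi'\|\pi),\qquad Y=w\la y(\pi'),z\ra\ge0 .
\]
The first inequality is~\eqref{eq:pyth}. The second holds because $\pi'$
satisfies the cut. Put $\theta=\E X$. Since $\E Y=ws\le1/k$, (A) holds for cuts,
and
\begin{equation}\label{eq:cut}
\E|\Phi-\Phi'|\le\theta+1/k,\qquad
\E\sum_e\big(\sqrt{\pi_e}-\sqrt{\pi'_e}\big)^2\le\theta .
\end{equation}

\emph{Examples.} Let $\Phi'',\pi''$ refer to the state just before $(p,u)$ is
added. For a copy $e=(i,\beta)$ that is alive in this state, put
$r_e=\beta u_i-\la a_e,h\ra$. Then $|r_e|\le2$. By~\eqref{eq:newcoord}, the
example adds $\la\pi,\zeta\ra$ to the objective, where
$\zeta_e=r_e\xi_0/h_0-r_e^2/h_0^2$ and $\xi_0$ is a fresh standard Gaussian. It
may also shrink $K$. By~\eqref{eq:pyth} and~\eqref{eq:kl}, the new maximum is at
most $\Phi''+\ln\sum_e\pi''_e\exp(\zeta_e)$. Moreover
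\[
\E_{\xi_0}\exp(\zeta_e)=\exp\big(-r_e^2/(2h_0^2)\big)\le\exp(-r_e^2/4)\le1-r_e^2/8 .
\]
Define $\theta''$ as the decrease of $W$. Jensen's inequality and
$\ln(1-a)\le-a$ give
\begin{equation}\label{eq:ex}
\theta''\ge\tfrac18\,\E\sum_e\pi''_er_e^2\ge0 .
\end{equation}

\emph{Proof of (B).} Cuts change neither the models nor the alive copies. Thus
\[
\la c-c',u\ra=\E\sum_e(\pi_e-\pi_e')\la a_e,h\ra+\E\sum_e(\pi_e-\pi_e')r_e .
\]
The first term is $\E\la\nabla\Phi-\nabla\Phi',h\ra$. By Gaussian integration by
parts it equals $\E[\la h,\xi\ra(\Phi-\Phi')]$. Take $\tau=\sqrt{8\ln(4k)}$ in
Lemma~\ref{lem:gauss}. By~\eqref{eq:cut}, the absolute value of this term is at
most $(\tau+1)(\theta+1/k)+1/k$.

For the second term put $b_e=|\sqrt{\pi_e}-\sqrt{\pi'_e}|$ and
$b'_e=|\sqrt{\pi'_e}-\sqrt{\pi''_e}|$. Since $|r_e|\le2$,
\[
|\pi_e-\pi'_e|\,|r_e|\le b_e\big(b_e+2b_e'+2\sqrt{\pi''_e}\big)|r_e|
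\le5b_e^2+2(b_e')^2+\pi''_er_e^2 .
\]
By~\eqref{eq:cut} and~\eqref{eq:ex}, the absolute value of the second term is at
most $5\theta+2\theta'+8\theta''$. Add the two bounds and use $J\ge\tau+8$.
\end{proof}

\begin{lemma}\label{lem:count}
If Algorithm~\ref{alg:level} does not stop early, then at the end $W\le2J$ and
$\sum_jw_j\ge1/(4\eta)$.
\end{lemma}

\begin{proof}
There are at most $kJ$ cuts. By Lemma~\ref{lem:move}(A), the final potential plus
the sum of all drops is at most $J+kJ/k=2J$. Both quantities are nonnegative, so
each is at most $2J$.

\emph{Ascent iterations.} The value $d(S)$ starts at $-\kappa\Delta$ or more and
never exceeds $0$. So there are at most $8\kappa\Delta/\eta=k/4$ ascent
iterations.

\emph{Learning iterations.} Let $c$ and $c'$ be the centers before and after the
cut $(z,w)$. Then $x$ answers the query $S+\tilde c$ and $x'$ answers
$S+\tilde c'$. The function $\la S+\tilde c,\phi(\cdot)\ra$ is
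$\bar\mu\kappa$-strongly convex with minimizer $x$, and $\la S,z\ra\ge d(S)$.
Therefore
\begin{align*}
d(S+\tilde c')&=\la S+\tilde c,z'\ra+\la\tilde c'-\tilde c,z'\ra\\
&\ge d(S)+\tfrac{\bar\mu\kappa}2\|x-x'\|^2+\la\tilde c',z'\ra-\la\tilde c,z'-z\ra .
\end{align*}
Replacing the estimates by the centers changes the last line by at most
$9R\cdot\eta/(72R)=\eta/8$. Put $B=\la c-c',z'-z\ra$, and recall the slack
$s=\la c',z\ra$. Then $\la c',z'\ra-\la c,z'-z\ra=s-B$. Since $w<\bar w$, we have
$ws\ge1/(2k)$ and hence $s\ge\eta/2$. The ascent test failed, so
\[
B\ge s-\tfrac\eta4+\tfrac{\bar\mu\kappa}2\|x-x'\|^2
\ge\tfrac s2+\tfrac{\bar\mu\kappa}2\|x-x'\|^2 .
\]
In particular $x\ne x'$ and $CwB\ge C/(4k)$. By the AM--GM inequality and the
choice of $k$,
\[
\frac{B}{\|x-x'\|}\ge\max\Big\{\frac{\eta}{4R},\ \sqrt{s\bar\mu\kappa}\Big\}
\ge\max\Big\{\frac\eta{4R},\ \frac\eta8\sqrt{\frac{\bar\mu k}{\Delta}}\Big\}
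\ge\frac C{4k}.
\]
So the new example satisfies $\la c-c',u\ra=\omega B\ge C/(4k)=5J^2/k$. By
Lemma~\ref{lem:move}(B), the drops in this iteration sum to at least
$(5J-1)/k\ge4J/k$. Hence there are at most $k/2$ learning iterations.

At least $k/4$ iterations are therefore full, and each contains a cut of weight
$1/(k\eta)$.
\end{proof}

\subsection{Safety with Nonlinear Constraints}

If $\phi_i$ is badly predicted, its model is long and only its small copies
survive. Condition~\eqref{eq:lp} then says little about $\phi_i$. The next lemma
shows that the Jensen gap makes up the difference.

\begin{lemma}\label{lem:jensen}
Algorithm~\ref{alg:level} solves the level problem.
\end{lemma}

\begin{proof}
An early stop returns a valid $y$, so suppose that there is none. For each fixed
$\pi\in K$,
\[
\sum_jw_j\la y(\pi),z_j\ra\le\E\Psi(\pi,\xi)+1\le W+1\le3J .
\]
Maximizing the left side over $K$ is a feasible and bounded linear program. Add
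the optimal multipliers of the constraints $\la y(\pi),z_j\ra\ge0$ to the weights
$w_j$. By duality, the resulting $q_j\ge w_j$ satisfy~\eqref{eq:lp}. So the last
step of the algorithm is well defined.

Fix $i$ and let $Q=\sum_jq_j$. Since $\|a_i\|\le k$, some alive copy of $\phi_i$
has scale at least $1/(2\max\{1,\|a_i\|\})$. Thus
\begin{equation}\label{eq:scaled}
\sum_jq_j\phi_i(x_j)\le6J\max\{1,\|a_i\|\}.
\end{equation}
The function $\phi_i$ extends to a convex $1$-Lipschitz function on $\R^D$, so it
has a subgradient $v$ at $\hat x$ with $\|v\|\le1$. Define
\[
\psi(x)=\phi_i(x)-\phi_i(\hat x)-\la v,x-\hat x\ra\ge0,\qquad
\Gamma=\sum_jw_j\psi(x_j).
\]
Since $\sum_jq_j(x_j-\hat x)=0$ and $q_j\ge w_j$,
\begin{equation}\label{eq:gap}
Q\phi_i(\hat x)=\sum_jq_j\phi_i(x_j)-\sum_jq_j\psi(x_j)
\le\sum_jq_j\phi_i(x_j)-\Gamma .
\end{equation}

We now bound the model by the same quantity $\Gamma$. Let the example $(p,u)$ be
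built from $(x,z,w)$ and $(x',z',w')$. Its residual $u_i-\la v,p\ra$ equals
$\omega(\psi(x')-\psi(x))$ and has absolute value at most $2$. Also
$\omega\le Cw\le2Cw'$. Therefore
\[
(u_i-\la v,p\ra)^2\le2\omega\big(\psi(x)+\psi(x')\big)
\le4C\big(w\psi(x)+w'\psi(x')\big).
\]
No cut belongs to two examples, so~\eqref{eq:ridge} gives
$\|a_i\|^2\le1+4C\Gamma$. Combining this with~\eqref{eq:scaled}
and~\eqref{eq:gap},
\[
Q\phi_i(\hat x)\le6J+12J\sqrt{C\Gamma}-\Gamma\le6J+36J^2C\le42J^2C .
\]
By Lemma~\ref{lem:count}, $Q\ge1/(4\eta)$. Hence
$\phi_i(\hat x)\le168J^2C\eta=\Delta/2$.
\end{proof}

\begin{theorem}\label{thm:static}
For every $0<\rho\le G/4$, a deterministic algorithm computes a $\rho$-solution
with
\[
O\Big(\log^7(2+m/\rho)\cdot
\big(1+\min\{m,\ \rho^{-1},\ (\mu\rho)^{-1/3}\}\big)\Big)
\]
oracle calls.
\end{theorem}

\begin{proof}
Divide the functions of Lemma~\ref{lem:penalty} by $L=L_f+\Lambda L_g$. They
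become $1$-Lipschitz and $\bar\mu$-strongly convex, with $\bar\mu=\mu/L$. A query
$y$ is the oracle call with $\lambda_i=\Lambda y_i/\|y\|_1$ for $i\in[m]$. We
must minimize the maximum of these functions to within
$\varepsilon=\Lambda\rho/(2L)$.

Make any query and let $\bar x$ be its answer. Let
$\bar v=\max_i\phi_i(\bar x)=\phi_{i^*}(\bar x)$. Discard every $i$ with
$\phi_i(\bar x)<\bar v-2R$, since such a function never attains the maximum. The
remaining $M\le m+1$ functions take values in $[\bar v-3R,\bar v+R]$.

We maintain an interval $[v_-,v_+]$, a probability vector $y_0$ with
$d(y_0)\ge v_-$, and a point whose value is at most $v_+$. By weak duality the
optimal value lies in the interval. Start with $[\bar v-R,\bar v]$,
$\mathbf e_{i^*}$ and $\bar x$. At each stage let $v$ be the midpoint and
$\Delta$ the half-width. Solve the level problem for the functions $\phi_i-v$,
which satisfy $|\phi_i-v|\le3R$. The outcome lets us set either $v_-=v$ or
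$v_+=v+\Delta/2$. The new width is at most $3/4$ of the old one, and we stop
when it is at most $\varepsilon$.

By Lemma~\ref{lem:jensen}, a stage costs at most
$1+kJ=O(J+J^7\min\{R/\Delta,(\bar\mu\Delta)^{-1/3}\})$ calls. The values of
$\Delta$ decrease geometrically and exceed $\varepsilon/2$. Summing over the
stages gives the second and third terms of the minimum.

For the first term, solve each level problem by the classical center of gravity
method. Query the centroid of the set of probability vectors $y$ that satisfy
$\la y,z_j\ra\ge0$ for all earlier answers. Stop if the query has positive dual
value. Stop also if some mixture of the $z_j$ is at most $\Delta/2$, and return
the same mixture of the $x_j$. Until then, the minimax theorem gives a
probability vector $y^*$ with $\la y^*,z_j\ra>\Delta/2$ for all $j$. The set
therefore contains the simplex shrunk towards $y^*$ by the factor $\Delta/(7R)$.
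A halfspace whose interior misses the centroid of a convex body contains at most
a $1-1/e$ fraction of its volume \citep{Grunbaum}. So a stage ends after
$O(M\log(7R/\Delta))$ calls.
\end{proof}

\subsection{Bounding the Regret}

Define
\[
N_*=\min\big\{m,\ (T/V)^{1/2},\ (T/(\mu V))^{1/4}\big\}\ge1 .
\]
Then $N_*V$ is the minimum in~\eqref{eq:main}.

\begin{theorem}\label{thm:regret}
There is $P=O(\log^7(2mT))$ such that the following holds whenever
$V\le(G/(16P))^2\,T$. Run Algorithm~\ref{alg:block} with $n=\lceil PN_*\rceil$,
$\rho=2nV/T$ and the solver of Theorem~\ref{thm:static}. Then the learner is safe
and
\[
\Reg_f(T)=O\Big(P\min\big\{mV,\ V^{1/2}T^{1/2},\ \mu^{-1/4}V^{3/4}T^{1/4}\big\}\Big).
\]
\end{theorem}

\begin{proof}
Take $P\ge1$. Then $2n\delta\le\rho\le4P\sqrt{V/T}\le G/4$, and
$\rho\ge N_*V/T\ge1/T$. If $N_*=(T/V)^{1/2}$, then $\rho^{-1}\le N_*$. If
$N_*=(T/(\mu V))^{1/4}$, then $(\mu\rho)^{-1/3}\le N_*$. Otherwise $m=N_*$. So
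the solver uses $O(N_*\log^7(2mT))$ calls, which is at most $n$ for a suitable
$P$. Theorem~\ref{thm:block} gives safety and regret $O(n+nV)=O(PN_*V)$.
\end{proof}

\section{LOWER BOUNDS}

Algorithm~\ref{alg:block} starts each block from scratch. One might hope to do
better by carrying multipliers from one block to the next. In the worst case this
gains at most logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $R=L_f=L_g=3$, $G=1$, $m\ge1$ and $\mu\in[0,1]$.
\begin{enumerate}
\item[(A)] Let $T\ge4$ and $1\le V\le T$. Every safe learner has expected regret
$\Omega(N_*V)$ on some instance. This holds when the constraints are fixed and
known. It also holds when the loss is fixed and known.
\item[(B)] Let $\varepsilon$ be below an absolute constant. An algorithm that
always returns a feasible point, with expected suboptimality at most
$\varepsilon$, needs
$\Omega(\min\{m,\varepsilon^{-1},(\mu\varepsilon)^{-1/3}\})$ calls in the worst
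case.
\end{enumerate}
The hard instances have affine constraints, quadratic losses and dimension
$D\le2m+1$.
\end{theorem}

\paragraph{The Construction.}
In this section $k\le m$ is a number of groups, $\nu=1/216$, and
\begin{equation}\label{eq:r}
0<r\le\tfrac14\nu^2\min\{1,\ 1/(\mu k^2)\}.
\end{equation}
An action is $x=(u,b)$, where $b\in[-1,1]$ and $u\in\R_+^{k\times2}$ has total
mass at most $r$. Let $U_j=u_{j,1}+u_{j,2}$. Group $j$ hides a standard
exponential variable $E_j$ and a uniform sign $\sigma_j$, all independent. For an
\emph{amplitude} $a\in[0,1]$ let
\[
h_a(u)=-\frac1k\sum_j(a-E_j)_+\,\sigma_j(u_{j,1}-u_{j,2}),
\]
and let
\[
f^0(x)=b+\frac1{4k}\sum_jU_j+\frac\mu2\|x\|^2,\qquad g^0_j(x)=\nu U_j-b .
\]
In the \emph{loss variant}, $f=f^0+h_a$ and $g_j=g_j^0$. In the \emph{constraint
variant}, $f=f^0$ and $g_j=g_j^0+h_a$. If $k<m$, repeat a constraint. The
diameter and the Lipschitz constants are at most $3$, and the point $(0,1)$ has
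$g=-1$. The oracle returns the minimizer of least norm.

A good action must spread its mass over many groups and choose the right column
in each. A call, however, exposes at most two new groups on average. This gives
the next lemma, which is proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:hard}
In either variant, let an algorithm make at most $\nu^2k/4$ calls, at arbitrary
known amplitudes. Suppose its output is almost surely feasible for a given
amplitude $a\ge1/2$. Then its expected suboptimality at that amplitude is at
least $\nu r/(2k)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (B), take $r$ as large as~\eqref{eq:r} allows. The bound of
Lemma~\ref{lem:hard} becomes $\frac18\nu^3\min\{k^{-1},(\mu k^3)^{-1}\}$. Choose
the largest $k\le m$ for which this exceeds $\varepsilon$.

For (A), put $k=\lfloor N_*\rfloor$, $r=\nu^2k^2V/(4T)$ and
$n=\lceil\nu^2k/4\rceil$. The definition of $N_*$ gives~\eqref{eq:r}. Split time
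into epochs of $2n$ rounds, with independent hidden variables in each. In round
$l$ of an epoch use the amplitude $1-|l-n|/n$. The amplitude is $0$ at the end of
each epoch, so the change of hidden variables causes no jump. From one round to
the next, $h$ changes by at most $r/(kn)\le V/T$. Both variants therefore respect
the budget $V$.

Consider a round $l$ with $n/2\le l\le n$. Its amplitude is at least $1/2$, and
at most $n-1\le\nu^2k/4$ earlier calls concerned the current epoch. By
Lemma~\ref{lem:hard}, its expected regret is at least $\nu r/(2k)$. Since
$2n\le2\sqrt T\le T$, there are at least $T/8$ such rounds. All other rounds have
nonnegative regret, because the learner is safe. The total is at least
$\nu^3kV/64$ on average over the hidden variables, and hence on some instance.
\end{proof}

\section{EXTENSION TO A REGULARIZED ORACLE}

For convex losses, \citet{HUL} add a quadratic to the loss before calling the
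oracle. Such an oracle is strictly more powerful than the plain one, for which
Theorem~\ref{thm:lower} gives $\Omega(\sqrt{VT})$ when $\mu=0$ and $m$ is large.

\begin{corollary}
Let the losses be convex, and suppose the oracle may be applied to
$f_s+\frac\mu2\|\cdot-x_1^0\|^2$ for a $\mu$ of the learner's choice. For $V$ in
the range of Theorem~\ref{thm:regret}, there is a safe learner with regret
$\tilde O(V^{3/5}T^{2/5})$.
\end{corollary}

\begin{proof}
Take $\mu=(V/T)^{3/5}$. The modified losses are $(L_f+R)$-Lipschitz and have the
same variation as the original ones. They exceed the original losses by an amount
between $0$ and $\mu R^2/2$. By Theorem~\ref{thm:regret}, the regret is
$\tilde O(\mu^{-1/4}V^{3/4}T^{1/4}+\mu T)$.
\end{proof}

\section{CONCLUSION}

Up to logarithmic factors, we determined the Lagrangian oracle complexity of
Lipschitz convex programs and the minimax regret of safe OCO with many slowly
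changing constraints. Unknown nonsmooth constraints are no harder than known
affine ones, because the Jensen gap pays for their nonlinearity.

The results have limits. The logarithmic factors are large, and the block length
uses a known bound $V$. The lower bounds apply to learners that see the hidden
functions only through the oracle. We do not know whether $V^{3/5}T^{2/5}$ is
optimal for the regularized oracle.

\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(2012)]{AHK} S.~Arora, E.~Hazan, S.~Kale. The multiplicative
weights update method: a meta-algorithm and applications. \emph{Theory of
Computing}, 2012.
\bibitem[Bubeck et~al.(2020)]{BKLLS} S.~Bubeck, B.~Klartag, Y.~T.~Lee, Y.~Li,
M.~Sellke. Chasing nested convex bodies nearly optimally. \emph{SODA}, 2020.
\bibitem[Csisz\'ar(1975)]{Csiszar} I.~Csisz\'ar. $I$-divergence geometry of
probability distributions and minimization problems. \emph{Ann. Probab.}, 1975.
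\bibitem[Gr\"unbaum(1960)]{Grunbaum} B.~Gr\"unbaum. Partitions of
mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.},
1960.
\bibitem[Guzm\'an(2015)]{Guzman} C.~Guzm\'an. Open problem: the oracle complexity
of smooth convex optimization in nonstandard settings. \emph{COLT}, 2015.
\bibitem[Guzm\'an and Nemirovski(2015)]{GN} C.~Guzm\'an, A.~Nemirovski. On lower
complexity bounds for large-scale smooth convex optimization. \emph{J.
Complexity}, 2015.
\bibitem[Hamoud et~al.(2025)]{HUL} B.~Hamoud, I.~Usmanova, K.~Y.~Levy. Safety in
the face of adversity: achieving zero constraint violation in online learning
with slowly changing constraints. \emph{AISTATS}, 2025. arXiv:2505.00398.
\bibitem[Hutchinson and Alizadeh(2024)]{HA} S.~Hutchinson, M.~Alizadeh. Safe
online convex optimization with multi-point feedback. arXiv:2407.11471.
\bibitem[Karmarkar et~al.(2025)]{KOS} I.~Karmarkar, L.~O'Carroll, A.~Sidford.
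Solving zero-sum games with fewer matrix-vector products. \emph{FOCS}, 2025.
\bibitem[Klein and Young(2015)]{KY} P.~Klein, N.~E.~Young. On the number of
iterations for Dantzig--Wolfe optimization and packing-covering approximation
algorithms. \emph{SIAM J. Comput.}, 2015.
\bibitem[Kolev et~al.(2023)]{Kolev} P.~Kolev, G.~Martius, M.~Muehlebach. Online
learning under adversarial nonlinear constraints. arXiv:2306.03655.
\bibitem[Koolen and van Erven(2015)]{KvE} W.~M.~Koolen, T.~van Erven.
Second-order quantile methods for experts and combinatorial games. \emph{COLT},
2015.
\bibitem[Lan(2015)]{Lan} G.~Lan. Bundle-level type methods uniformly optimal for
smooth and nonsmooth convex optimization. \emph{Math. Program.}, 2015.
\bibitem[Lemar\'echal et~al.(1995)]{LNN} C.~Lemar\'echal, A.~Nemirovskii,
Y.~Nesterov. New variants of bundle methods. \emph{Math. Program.}, 1995.
\bibitem[Liu et~al.(2026)]{Liu} X.~Liu, Q.~Chen, Z.~Wang, R.~Liu.
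Structure-dependent regret and constraint violation bounds for online convex
optimization with time-varying constraints. arXiv:2603.14319.
\bibitem[Mart\'inez-Rubio et~al.(2026)]{MR} D.~Mart\'inez-Rubio, C.~Guzm\'an, and
coauthors. Preprints on first-order oracle complexity in nondual settings, 2026.
Cited from memory; no proof here relies on them.
\bibitem[Necoara and Nedelcu(2014)]{NN} I.~Necoara, V.~Nedelcu. Rate analysis of
inexact dual first-order methods: application to dual decomposition. \emph{IEEE
Trans. Automat. Control}, 2014.
\bibitem[Nesterov(2005)]{Nesterov} Y.~Nesterov. Smooth minimization of non-smooth
functions. \emph{Math. Program.}, 2005.
\bibitem[Plotkin et~al.(1995)]{PST} S.~Plotkin, D.~Shmoys, \'E.~Tardos. Fast
approximation algorithms for fractional packing and covering problems.
\emph{Math. Oper. Res.}, 1995.
\bibitem[Sarkar and Chakrabartty(2026)]{SC} D.~Sarkar, A.~Chakrabartty. Nested
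convex-body chasing for online optimization with evolving feasible sets.
arXiv:2608.29074.
\bibitem[Sellke(2020)]{Sellke} M.~Sellke. Chasing convex bodies optimally.
\emph{SODA}, 2020.
\bibitem[Turan and Alizadeh(2022)]{TA} B.~Turan, M.~Alizadeh. Safe dual gradient
method for network utility maximization problems. arXiv:2208.04446.
\bibitem[Turan et~al.(2023)]{THA} B.~Turan, S.~Hutchinson, M.~Alizadeh. A safe
first-order method for pricing-based resource allocation in safety-critical
networks. arXiv:2310.03808.
\bibitem[Warmuth et~al.(2006)]{WLR} M.~K.~Warmuth, J.~Liao, G.~R\"atsch. Totally
corrective boosting algorithms that maximize the margin. \emph{ICML}, 2006.
\end{thebibliography}

\appendix

\section{Proofs of Section 2}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:penalty}: Exact Penalty with a Margin}

\begin{proof}
Put $\chi(x)=(\max_ig_i(x)+2\rho)_+$, so that $\max_i\phi_i=f+\Lambda\chi$. Let
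$v^*$ be the minimum of this function, and let $x^0$ satisfy $g(x^0)\le-G$.
Suppose that $f(x)+\Lambda\chi(x)\le v^*+\Lambda\rho/2$.

Mixing an optimal point with $x^0$ at weight $2\rho/G$ gives a point with
$\chi=0$. Hence $v^*\le f^*+2\rho F/G=f^*+\Lambda\rho/2$, and so
$f(x)\le f^*+\Lambda\rho$.

Mixing $x$ with $x^0$ at weight $\chi(x)/(\chi(x)+G-2\rho)\le2\chi(x)/G$ also
gives a point with $\chi=0$. Hence $v^*\le f(x)+\Lambda\chi(x)/2$. It follows
that $\chi(x)\le\rho$, that is, $g(x)\le-\rho$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}: A Gaussian Estimate}

\begin{proof}
We may assume $\|h\|=1$. Let $N=\la h,\xi\ra$. The event $|N|\le\tau$ contributes
at most $\tau\E|Z|$. The Gaussian Poincar\'e inequality gives
$\operatorname{Var}Z\le4$, so $(\E Z^2)^{1/2}\le\E|Z|+2$. Also
\[
\big(\E N^2\mathbf 1_{|N|>\tau}\big)^{1/2}
\le\min\big\{1,\ (3\Pr(|N|>\tau))^{1/4}\big\}\le\min\{1,\ 2e^{-\tau^2/8}\}.
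\]
By Cauchy--Schwarz, the event $|N|>\tau$ contributes at most
$\E|Z|+4e^{-\tau^2/8}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hard}: The Hard Instance}\label{app:hard}

\begin{proof}
\emph{Which groups an answer uses.} Consider a call with multiplier $\lambda$ at
amplitude $a'$. Put $\lambda_0=1$ in the loss variant and
$\lambda_0=\|\lambda\|_1$ in the constraint variant. The part of the Lagrangian
that involves $u$ is
\[
\frac\mu2\|u\|^2+\sum_j\Big(\frac1{4k}+\nu\lambda_j\Big)U_j+\lambda_0h_{a'}(u).
\]
If $\lambda_0<1/4$, all linear coefficients are positive and the answer has
$u=0$. Otherwise let $\chi_j=E_j+\nu k\lambda_j/\lambda_0$. In group $j$, the
larger of the two linear coefficients is positive. The smaller is at most
$\frac1{4k}+\frac{\lambda_0}k(\chi_j-a')$, with equality whenever it is
nonpositive.

At a minimizer, a coordinate with positive mass has a nonpositive coefficient.
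This coefficient exceeds any other by at most $\mu r$, since otherwise moving
mass would lower the objective. Hence
\begin{equation}\label{eq:support}
U_j>0\quad\Longrightarrow\quad
\chi_j\le\chi_l+4k\mu r\le\chi_l+1/k\quad\text{for all }l.
\end{equation}

\emph{A stronger oracle.} Initially all groups are undiscovered. At a call with
$\lambda_0\ge1/4$, let $\chi_{\min}$ be the least $\chi_j$ among undiscovered
groups. Reveal $(E_j,\sigma_j)$ for every undiscovered $j$ with
$\chi_j\le\chi_{\min}+1/k$, and mark these groups as discovered.
By~\eqref{eq:support}, every minimizer vanishes on the groups that remain
undiscovered. So the true reply, including the function values, is determined by
the revealed data. It suffices to treat algorithms that use this stronger oracle.

By induction, given the history, the undiscovered $E_j$ are independent
exponentials, each conditioned to exceed a known number. Their signs are uniform
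and independent of them. In a call, condition also on $\chi_{\min}$ and on the
group that attains it. By memorylessness, each other group is revealed with
probability at most $1-e^{-1/k}\le1/k$. A call therefore discovers at most two
groups in expectation. Let $\mathcal K$ be the final set of discovered groups.
Markov's inequality gives $\Pr(|\mathcal K|>\nu k)\le\nu/2$.

\emph{The loss of the output.} In both variants, feasibility of $x=(u,b)$ implies
\[
f(x)\ge\nu\max_jU_j+h_a(u).
\]
Given the history and the output, the undiscovered signs have mean zero. So the
conditional expectation of the right side is at least
\[
\nu\max_jU_j-\frac1k\sum_{j\in\mathcal K}U_j .
\]
This is nonnegative if $|\mathcal K|\le\nu k$, and it is always at least $-r/k$.
Hence $\E f(x)\ge-\nu r/(2k)$.

\emph{The optimal loss.} In each group with $E_j\le1/8$, put mass $r/k$ on the
column favored by $\sigma_j$. Set $b=\nu r/k$ in the loss variant and
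$b=\nu r/k+h_a(u)$ in the constraint variant. This point is feasible. It has
$\|u\|^2\le r^2/k$ and $|b|\le2r/k$, so its quadratic term is at most
$\frac52r^2/k\le\nu r/k$.

Since $a\ge1/2$, each group used contributes at most $-r/(8k^2)$ to
$\frac1{4k}\sum_jU_j+h_a(u)$. The expected number of groups used is
$k(1-e^{-1/8})\ge k/9$. Therefore
\[
\E f^*\le\frac{2\nu r}k-\frac r{72k}=-\frac{\nu r}k .
\]
Subtracting gives $\E[f(x)-f^*]\ge\nu r/(2k)$.
\end{proof}

\end{document}
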